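# Learning Linear Gaussian Covariance Models from One or a Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear covariance model, the covariance of a $p$-dimensional Gaussian vector lies in a known $m$-dimensional space of matrices. Examples are Gaussian processes with unknown kernel weights and variance component models, where the data often consist of a single vector. The likelihood is nonconvex and may be unbounded. Existing guarantees for efficient estimators need more than $p$ samples or degrade polynomially with the condition number $\kappa$. We give a polynomial-time estimator for every such model. Its Kullback–Leibler error is $\widetilde O(m/n)$ once $n\ge\lceil\log_2\kappa\rceil+1$, which is optimal up to logarithms. For every $n\ge1$ the error is $\widetilde O(m^{3/2}/n)$. We also show that a Fisher information penalty makes every stationary point of the one-sample likelihood accurate, with a total spectral error of $O(m^2)$ that depends on neither $p$ nor $\kappa$.

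## 1 Introduction

Many learning problems provide one long dependent record in place of many independent ones. A Gaussian process is fitted to one response vector, and a time series model to one trajectory. Learning is possible because few parameters govern the covariance.

The basic model of this kind, due to Anderson (1970, 1973), takes the covariance to be linear in $m$ parameters. If the mean or the precision matrix is linear in the parameters, maximum likelihood is a convex program. If the covariance is linear, it is not, and practitioners rely on local search with restarts. Least squares on the sample covariance is convex, but its relative error bound is $\kappa^2m/n$. This says little about kernel matrices, whose eigenvalues span many orders of magnitude.

We therefore ask whether every linear covariance model can be learned in polynomial time at nearly the parametric rate $m/n$, when $n$ is far below $p$ and $m$ and the covariance is ill conditioned. To our knowledge this question has been open.

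We answer it affirmatively as soon as $n$ exceeds $\log_2\kappa+2$, essentially the number of bits needed to write $\kappa$. With fewer samples, even with one, the same algorithm loses a further factor $\sqrt m$. We do not know whether that factor is necessary. We also give a one-sample guarantee for local search in which the error does not involve $p$ or $\kappa$ at all.

Section 2 reviews earlier work, Section 3 defines the estimators, and Section 4 states the bounds. Section 5 examines their tightness and Section 6 concludes. Full proofs are in the Appendix. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants, which may change between lines unless they carry a subscript.

## 2 Background and Related Work

The closest work is by Zwiernik, Uhler and Richards (2017). They show that for $n\gtrsim p$ the likelihood is, with high probability, concave on a region containing the true covariance. Their guarantee that the least squares estimate lies in this region requires $n\gtrsim\kappa^2p^2$. Sturmfels, Timme and Zwiernik (2020) compute all critical points in small models and exhibit multiple local maxima.

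For Toeplitz models, Busbib and Wiesel (2025) show that the population likelihood has a single stationary point, by differentiating in the direction of the truth. We use the same direction in Theorem 2. Their finite-sample result needs the whole sample covariance to be accurate in relative Frobenius norm, which takes order $p^2$ samples. None of these results applies when $n<p$.

One-sample guarantees are known for Ising models whose interaction matrix lies in a linear space (Dagan et al., 2021), where the pseudo-likelihood is convex. Local quadratic control of a log-likelihood in the Fisher norm is used by Kakade et al. (2010), and by Meng, Eriksson and Hero (2014) for structured precision matrices. Corollary 1 uses this device in the covariance parameterization.

Our algorithm is a form of Anderson's scoring iteration, and it borrows three ideas:

- recursive preconditioning, from private covariance estimation (Kamath et al., 2019);
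- removal of high-leverage directions, analyzed by a volume potential (Dunagan and Vempala, 2004);
- adding noise so that data can be reused (Dwork et al., 2015; Russo and Zou, 2016).

The penalty in Theorem 2 is the volumetric barrier (Vaidya, 1996; Anstreicher, 2000), which is also the Fisher term of Wallace and Freeman (1987). Chung et al. (2013) proposed logarithmic penalties to keep variance components away from zero.

## 3 Problem Setup

### 3.1 Linear Covariance Models

Let $\mathcal L$ be a known $m$-dimensional linear space of symmetric $p\times p$ matrices, and let $\mathcal L_+$ be its positive definite members. We observe $n$ independent samples from $N(0,\Sigma^*)$, where $\Sigma^*\in\mathcal L_+$.

The algorithms are given $\Sigma_0\in\mathcal L_+$ and $\kappa\ge1$ such that

$$\Sigma_0/\kappa\preceq\Sigma^*\preceq\Sigma_0. \tag{1}$$

For example, if $\Sigma^*=\sum_j\theta^*_jK_j$ with kernel matrices $K_j\succeq0$ and weights in $[1/\kappa,1]$, take $\Sigma_0=\sum_jK_j$. We make no other assumption on $\mathcal L$.

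### 3.2 Loss Functions

For $W\succ0$, let $a_1,\dots,a_p>-1$ be the eigenvalues of $W^{-1}\Sigma^*-I$. Define

$$\mathrm{KL}(W)=\frac12\sum_i\big(a_i-\log(1+a_i)\big),\qquad H(W)=\sum_ih(a_i),\quad h(a)=\frac{a^2}{2+a}.$$

The first loss is $\mathrm{KL}(N(0,\Sigma^*)\,\|\,N(0,W))$. It is the total excess log loss incurred in predicting all $p$ coordinates of a new draw in sequence.

The summands of the two losses agree up to constants for $a_i\ge-1/2$, while $H$ caps the cost of an overestimated direction at one. If $W\preceq\kappa\Sigma^*$, then $\mathrm{KL}(W)\le CH(W)\log(e\kappa)$. At most $6H(W)$ eigenvalues of $W^{-1}\Sigma^*$ lie outside $[1/2,2]$.

### 3.3 The Trimmed Reweighting Estimator

Change coordinates so that $\Sigma_0=I$. For a failure probability $\delta\in(0,1)$, put

$$L=\log(4pn\kappa/\delta),\qquad J=\lceil\log_2\kappa\rceil+1\le2L.$$

The algorithm maintains a full row rank matrix $T$ with $p$ columns, which approximately whitens part of the data. It defines a positive definite quadratic form on $\mathcal L$,

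$$q_T(G)=\|TGT^\top\|_F^2+\frac{\|G\|_F^2}{np}.$$

Let $G_1,\dots,G_m$ be a $q_T$-orthonormal basis of $\mathcal L$, chosen by a fixed rule. Put $B_a=TG_aT^\top$, and call $P_T=\sum_aB_a^2$ the *leverage matrix*.

There are $J$ rounds, each using $b$ samples. Set

$$\rho^2=\frac{C_0(m+u)L}{b},\qquad\tau=\frac{c_0b}{uL},$$

where the remaining parameters depend on the mode:

- **Split mode** ($n\ge J$). The rounds use disjoint batches, with $b=\lfloor n/J\rfloor$, $u=16L$ and $\omega=0$.
- **Reuse mode** (any $n$). Every round uses all the data, with $b=n$, $u=16L^2\sqrt m$ and $\omega^2=2J\rho^2/u$.

Start from $T=I_p$. Each round has three steps.

1. **Trim.** While $\|P_T\|>\tau$, take a top unit eigenvector $v$ of $P_T$ and replace $T$ by $OT$, where the rows of $O$ form an orthonormal basis of $v^\perp$. Recompute $G_a$, $B_a$ and $P_T$ each time.
2. **Regress.** With $\widehat\Sigma$ the average of $xx^\top$ over the batch and a fresh $\zeta\sim N(0,I_m)$, set
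$$M^\circ=\sum_a\langle B_a,T\widehat\Sigma T^\top\rangle G_a,\qquad M=M^\circ+\omega\sum_a\zeta_aG_a.$$
3. **Rescale.** Except in the last round, replace $T$ by $(TMT^\top+I/4)^{-1/2}T$.

Finally, output a maximizer $\widehat W$ of $\psi(V)=\log\det V-\log\det(TVT^\top)$ over

$$\mathcal K=\Big\{V\in\mathcal L:\ \tfrac{1}{2\kappa}I\preceq V\preceq2I,\ \ TVT^\top\succeq\tfrac14I,\ \ \|T(V-M^\circ)T^\top\|_F\le3\rho\Big\}.$$

If a step is undefined, output $I$. Empty matrices have determinant one.

Up to an additive constant, $\psi$ is the log determinant of a Schur complement of $V$, so it is concave. There are at most $p$ trims, $J$ regressions and one convex program. As usual, we count arithmetic operations and treat eigendecompositions and such convex programs as solved exactly, their cost being logarithmic in the accuracy. The running time is polynomial in $p$, $n$ and $\log\kappa$.

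### 3.4 The Penalized Likelihood

Define the Fisher norm by $\|D\|_W=\|W^{-1/2}DW^{-1/2}\|_F$. Let $\mathcal F(W)$ be the Gram matrix of a fixed basis of $\mathcal L$ in this norm. For one sample $x$, put

$$\ell(W)=\log\det W+x^\top W^{-1}x,\qquad \mathcal R(W)=\tfrac12\log\det\mathcal F(W),\qquad f=\ell+\gamma\mathcal R.$$

Write $f'(W)[D]$ for the directional derivative. Given a convex set $\mathcal C\subseteq\mathcal L_+$, call $W\in\mathcal C$ *approximately stationary* if

$$-f'(W)[V-W]\le1+\|V-W\|_W\quad\text{for all }V\in\mathcal C. \tag{2}$$

Every local minimizer over $\mathcal C$, and every critical point in $\mathcal C$, satisfies (2).

## 4 Error Bounds for Linear Covariance Estimation

### 4.1 Error Bounds for Trimmed Reweighting

**Theorem 1.** *There are absolute constants $C_0,c_0,C$ such that, for every $\mathcal L$ and every $\Sigma^*\in\mathcal L_+$ satisfying (1), the output $\widehat W\in\mathcal L_+$ obeys the following with probability at least $1-\delta$.*

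*(a) In split mode, for every $n\ge\lceil\log_2\kappa\rceil+1$,*
$$\mathrm{KL}(\widehat W)\le CL^5\,\frac mn.$$

*(b) In reuse mode, for every $n\ge1$,*
$$\mathrm{KL}(\widehat W)\le CL^5\,\frac{m^{3/2}}n.$$

*Proof sketch.* After trimming, the regression error is small in spectral norm, even for a batch of one sample. Each rescaling therefore improves the conditioning by a constant factor. Each trim lowers $\log\det q_T$, so few directions are ever removed. The final convex program limits the cost of each removed direction to $\log(2\kappa)$. In reuse mode, a change of measure controls the dependence of $T$ on the data. See Appendix A.

Two consequences are worth noting.

- From a single Gaussian process path, the excess log loss per coordinate is $\widetilde O(m^{3/2}/p)$, for arbitrary inputs and arbitrary base kernels.
- By Pinsker's inequality, $\widetilde O(m/\varepsilon^2)$ samples suffice to learn any linear covariance model to total variation $\varepsilon$, properly and in polynomial time.

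### 4.2 Error Bounds for Stationary Points

The next result does not use (1).

**Theorem 2.** *There are absolute constants $C_1,C$ such that the following holds. Let $x\sim N(0,\Sigma^*)$, $\mu\ge m$ and $\gamma\ge C_1\mu$. With probability at least $1-e^{-\mu}$, for every convex $\mathcal C\subseteq\mathcal L_+$ containing $\Sigma^*$, every approximately stationary $W\in\mathcal C$ satisfies*
$$H(W)\le C(\gamma m+\mu^{3/2}).$$
*In particular, $\mu=m$ and $\gamma=C_1m$ give $H(W)=O(m^2)$.*

*Proof sketch.* In expectation, $\ell$ decreases as $W$ moves toward $\Sigma^*$. For one sample this can fail when $W$ is nearly singular in directions almost orthogonal to $x$. A covering bound that does not depend on $p$ limits the failure, and the penalty compensates for it. See Appendix B.

**Corollary 1.** *Assume (1) and $\gamma\ge1$. Let $\mathcal C=\{V\in\mathcal L:\Sigma_0/\kappa\preceq V\preceq\Sigma_0\}$ and $\Delta=x^\top\Sigma_0^{-1}x+p\log\kappa$. Projected gradient descent in the Fisher norm, started at $\Sigma_0$, finds an approximately stationary point in $O(1+\Delta(\Delta+\gamma m))$ steps.*

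Each step is a convex program, and $x^\top\Sigma_0^{-1}x$ is dominated by a $\chi^2_p$ variable. So the $O(m^2)$ bound is attained in polynomial time. We add two remarks.

- Stacking $n$ samples into one vector gives $H(W)=O(m^2/n)$.
- For $W=\sum_{j\le m}\theta_jK_j$ with $K_j\succeq0$, Theorem 2 also holds with $\mathcal R=-\sum_j\log\theta_j$, over any convex set of positive weights containing $\theta^*$. Appendix B covers both penalties.

## 5 Examples

**The rate $m/n$ cannot be improved.** Let $\mathcal L$ be the diagonal $m\times m$ matrices, with each variance in $\{1,\,1-1/(4\sqrt n)\}$. Changing one variance changes the law of the data by at most $1/24$ in KL divergence. The loss is a sum over coordinates, and any estimate of one variance has loss at least $c/n$ under one of its two values. By Assouad's lemma, every estimator with values in $\mathcal L_+$ has worst-case risk at least $cm/n$.

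**The unpenalized estimator need not exist.** Take the matrices $\begin{pmatrix}s&v^\top\\ v&tI_{m-2}\end{pmatrix}$ and $n\le m-2$. Almost surely, some $v$ predicts the first coordinate exactly from the others in every sample. With $t=1$ and $s\downarrow|v|^2$, the likelihood tends to infinity.

**The term $\gamma m$ is attained.** Take $m$ independent blocks with covariances $\theta_jI_{2\gamma}$, where $\gamma$ is a large integer. The unique critical point of $f$ is $\theta_j=|x_j|^2/\gamma$, where $x_j$ is block $j$ of $x$. It concentrates at $2\theta_j^*$, so $H\asymp\gamma m$.

## 6 Conclusions

Every linear Gaussian covariance model can be learned in polynomial time at the optimal rate, up to logarithms, from logarithmically many samples. One sample already gives a total error polynomial in the number of parameters. It remains open whether the factor $\sqrt m$ can be removed when $n\le\lceil\log_2\kappa\rceil$.

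# Appendix

## A Proof of Theorem 1

Throughout, $\Sigma_0=I$ and $S=T\Sigma^*T^\top$. For $w\in\mathbb R^m$, the definition of $q_T$ and Cauchy–Schwarz give

$$\Big\|\sum_aw_aB_a\Big\|_F\le|w|,\qquad\Big\|\sum_aw_aB_a\Big\|\le|w|\,\|P_T\|^{1/2}. \tag{3}$$

Expanding $\Sigma^*$ in the basis $(G_a)$ yields

$$M^\circ-\Sigma^*=\sum_a(\xi_a-\beta_a)G_a,\qquad\xi_a=\langle B_a,T\widehat\Sigma T^\top-S\rangle,\quad\beta_a=\frac{\langle G_a,\Sigma^*\rangle}{np}. \tag{4}$$

If $q_T(G)=1$ then $\|G\|_F^2\le np$, and $\|\Sigma^*\|_F^2\le p$. Hence $|\beta|\le n^{-1/2}$.

### One regression step

We use the following fact. Let $X=\sum_ig_iY_i$ be a $d_1\times d_2$ matrix with independent standard Gaussian coefficients. Put $\nu=\max(\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|)$, and suppose $g\mapsto\|X\|$ is $\lambda$-Lipschitz. Then for $u\ge1$,

$$(\mathbb E\|X\|^u)^{1/u}\le\sqrt{2\nu\log(d_1+d_2)}+C\lambda\sqrt u. \tag{5}$$

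This is Theorem 4.1.1 of Tropp (2015) combined with Gaussian concentration.

**Lemma 1.** *Let $T$ be independent of the batch, with $S\preceq I$ and $\|P_T\|\le\tau$. Suppose $u\ge L$ and $\tau u\le b$. For an absolute constant $C_0\ge1$, with probability at least $1-2e^{-u}$,*

$$|\xi|^2\le\frac{C_0(m+u)L}b,\qquad\Big\|\sum_a\xi_aB_a\Big\|^2\le\frac{C_0\tau uL}b. \tag{6}$$

*Proof.* Write $\xi_a=g^\top Q_ag-\operatorname{tr}Q_a$, where $g$ is standard Gaussian and $Q_a=b^{-1}I_b\otimes S^{1/2}B_aS^{1/2}$. Since $S\preceq I$,

$$\sum_aQ_a^2\preceq\frac{\tau}{b^2}I,\qquad\Big\|\sum_aw_aQ_a\Big\|_F^2\le\frac{|w|^2}b.$$

Let $X=[Q_1g,\dots,Q_mg]$. These bounds show that (5) applies to $X$ with $\nu\le1/b$ and $\lambda\le\sqrt\tau/b$. Thus $(\mathbb E\|X\|^u)^{1/u}\le C\sqrt{L/b}$.

Let $\phi$ be any seminorm on $\mathbb R^m$, and let $g'$ be an independent copy of $g$. By Jensen's inequality, replacing $\operatorname{tr}Q_a$ by $g'^\top Q_ag'$ can only increase $\mathbb E\phi(\xi)^u$. After the rotation $(g\pm g')/\sqrt2$, the resulting vector has the law of $2X^\top g'$.

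Given $g$, the vector $X^\top g'$ is Gaussian with covariance at most $\|X\|^2I$. Adding an independent Gaussian and applying Jensen again gives, for $\zeta\sim N(0,I_m)$,

$$(\mathbb E\phi(\xi)^u)^{1/u}\le C\sqrt{L/b}\;(\mathbb E\phi(\zeta)^u)^{1/u}.$$

For the Euclidean norm, the last factor is at most $C\sqrt{m+u}$. For $\phi(w)=\|\sum_aw_aB_a\|$, it is at most $C\sqrt{\tau u}$ by (3) and (5). Markov's inequality finishes the proof. ∎

### All rounds succeed

Call a round *good* if, at its regression step,

$$|\xi|\le\rho\qquad\text{and}\qquad\|TMT^\top-S\|\le1/8.$$

In a good round, $Y=TMT^\top+I/4$ satisfies

$$S+I/8\preceq Y\preceq S+3I/8. \tag{7}$$

Initially $S\preceq I$. Trimming preserves this, and so does rescaling in a good round, by (7).

Suppose all rounds before round $k$ are good. By (5), the fresh noise in round $k$ satisfies $\|\omega\sum_a\zeta_aB_a\|\le C\omega\sqrt{\tau L}$, except with conditional probability $e^{-4L}$. In reuse mode,

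$$\omega^2\le\frac{4C_0L^2(m+u)}{un}\le\frac{Cu}{b},$$

and in split mode $\omega=0$. If (6) also holds, then (3) and (4) give

$$\|TMT^\top-S\|\le\sqrt{C_0\tau uL/b}+\sqrt{\tau/n}+C\omega\sqrt{\tau L}\le C\sqrt{c_0}.$$

For small enough $c_0$, round $k$ is then good. It remains to bound the probability of the event $E_k$ that the first $k-1$ rounds are good and (6) fails in round $k$.

In split mode, Lemma 1 gives $\mathbb P(E_k)\le2e^{-u}$.

In reuse mode, introduce a second law $\mathbb Q$. Under $\mathbb Q$ the data have the same distribution, but each round uses

$$M=\Sigma^*+\sum_a(\omega\zeta_a-\beta_a)G_a.$$

All the matrices $M$ and $T$ are then independent of the data. Goodness of the earlier rounds implies $S\preceq I$, which is a property of $T$ alone. So Lemma 1 gives $\mathbb Q(E_k)\le2e^{-u}$.

The event $E_k$ is determined by the data and the first $k-1$ matrices $M$. On these variables, by (4),

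$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{j<k}\exp\Big(\frac{\langle\xi^{(j)},\zeta^{(j)}\rangle}{\omega}-\frac{|\xi^{(j)}|^2}{2\omega^2}\Big).$$

Here $\xi^{(j)}$ is a function of the data and the earlier rounds, and under $\mathbb Q$ the vector $\zeta^{(j)}$ is standard Gaussian and independent of them.

On $E_k$ we may replace each $\xi^{(j)}$ by $\xi^{(j)}\mathbf 1\{|\xi^{(j)}|\le\rho\}$. After this replacement, successive conditioning bounds the second moment of the product by $e^{J\rho^2/\omega^2}=e^{u/2}$. Cauchy–Schwarz gives

$$\mathbb P(E_k)\le(2e^{-u}e^{u/2})^{1/2}\le2e^{-4L}.$$

In either mode, all rounds are good except with probability $3Je^{-4L}\le\delta$. Assume this from now on.

### Conditioning and the number of trims

If $S\succeq I/\alpha$ before a rescaling, then (7) gives $Y\preceq(1+3\alpha/8)S$. So afterwards $S\succeq I/(1+3\alpha/8)$. Trimming does not decrease the least eigenvalue of $S$. Starting from $\alpha=\kappa$, the last round has $\alpha\le8/5+(3/8)^{J-1}\kappa\le3$, and hence

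$$I/3\preceq S\preceq I. \tag{8}$$

Let $\det q_T$ be the determinant of $q_T$ in a Frobenius-orthonormal basis of $\mathcal L$. A trim lowers $q_T(G_a)$ by

$$2|B_av|^2-(v^\top B_av)^2\ge|B_av|^2.$$

The sum over $a$ is at least $v^\top P_Tv>\tau$. Since $\log\det(I-X)\le-\operatorname{tr}X$, each trim lowers $\log\det q_T$ by more than $\tau$.

A rescaling raises $\log\det q_T$ by at most $m\log64$, because $Y\succeq I/8$. The initial value is at most $m\log2$, and the value is never below $-m\log(np)$. The total number $d$ of trims therefore satisfies

$$d\le CmL/\tau\le CmuL^2/b. \tag{9}$$

### The output

By (3) and (4), $\|T(M^\circ-\Sigma^*)T^\top\|_F\le\rho+n^{-1/2}\le2\rho$. Together with (8), this shows $\Sigma^*\in\mathcal K$.

Put $\widetilde W=T\widehat WT^\top$, a matrix of size $p-d$. The optimality condition $\psi'(\widehat W)[\Sigma^*-\widehat W]\le0$ reads

$$\operatorname{tr}(\widehat W^{-1}\Sigma^*)-p\le\operatorname{tr}(\widetilde W^{-1}S)-(p-d).$$

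Let $s_i$ be the eigenvalues of $\widetilde W^{-1}S$. It follows that

$$2\,\mathrm{KL}(\widehat W)\le\sum_i(s_i-1-\log s_i)+\psi(\widehat W)-\psi(\Sigma^*).$$

Since $\widetilde W\succeq I/4$, $S\succeq I/3$ and $\|S-\widetilde W\|_F\le5\rho$, the sum is at most

$$\sum_i(s_i+s_i^{-1}-2)=\operatorname{tr}\big(\widetilde W^{-1}(S-\widetilde W)S^{-1}(S-\widetilde W)\big)\le300\rho^2.$$

The Schur complement defining $\psi$ has size $d$, and it is monotone and homogeneous in $V$. As $\widehat W\preceq2\kappa\Sigma^*$, we get $\psi(\widehat W)-\psi(\Sigma^*)\le d\log(2\kappa)$.

With (9), this gives $\mathrm{KL}(\widehat W)\le CmuL^3/b$. In split mode, $u=16L$ and $b\ge n/(4L)$. In reuse mode, $u=16L^2\sqrt m$ and $b=n$. Both claims follow. ∎

## B Proof of Theorem 2

The statement is invariant under linear changes of coordinates, so assume $\Sigma^*=I$. For $W\in\mathcal L_+$ let $A=W^{-1}-I$, whose eigenvalues are the $a_i$. Differentiation gives

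$$Z(A):=-\ell'(W)[I-W]=x^\top(A+A^2)x-\operatorname{tr}A.$$

Define

$$\sigma=\frac{\sum_ia_i^2(2+a_i)}{\sum_ia_i^2}\ge1,$$

with $\sigma=2$ if $A=0$. By Cauchy–Schwarz,

$$\|I-W\|_W^2=\|A\|_F^2\le\sigma H. \tag{10}$$

**Lemma 2.** *For $R\ge1$ and $0<\varepsilon\le1$, any $\varepsilon$-separated subset of $\{W^{-1}-I:W\in\mathcal L_+,\ \|W^{-1}-I\|_F\le R\}$, in Frobenius norm, has at most $(2R/\varepsilon)^{Cm}$ elements.*

*Proof.* Take such a subset with $N$ elements. We may assume $\log N\ge m$. We first approximate inversion by a rational map of low degree, using the polynomial familiar from Krylov methods with outlying eigenvalues.

For each of the $N$ matrices $W$, all eigenvalues $w_i$ are at least $1/(2R)$, and at most $4R^2$ of them exceed $2$. With $t=\lceil4R\log(32R^2/\varepsilon)\rceil$, put

$$r(w)=(1-w)(1-w/2)^t\prod_{w_i>2}(1-w/w_i).$$

Then $r(0)=1$ and $\deg r\le D:=t+1+\lfloor4R^2\rfloor$. Since $|1-w|\le2|1/w-1|$ for $0<w\le2$,

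$$\|r(W)\|_F\le2Re^{-t/(4R)}\le\varepsilon/(16R).$$

For any $W\in\mathcal L$, let $y(W)\in\mathbb R^D$ minimize $\|I-\sum_{j=0}^{D-1}y_jW^{j+1}\|_F^2+\lambda|y|^2$, and put $\Phi(W)=\sum_jy_j(W)W^j-I$. For small enough $\lambda>0$, the residual is at most $\varepsilon/(8R)$ at all $N$ points. Since $\|W^{-1}\|\le2R$, at these points

$$\|\Phi(W)-(W^{-1}-I)\|_F\le\varepsilon/4.$$

By Cramer's rule, the entries of $\Phi$ are ratios of polynomials of degree at most $3D^2$ in the $m$ coordinates of $W$, with a common positive denominator.

The $N$ values of $\Phi$ are $\varepsilon/2$-separated and have norm at most $2R$. So the lifted vectors $(\Phi,2R)$ have pairwise angles at least $\varepsilon/(8R)$. A random hyperplane through the origin separates a given pair with probability at least $\varepsilon/(8\pi R)$. Hence some $k=\lceil(60R/\varepsilon)\log N\rceil$ hyperplanes, containing none of the points, separate all pairs.

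Warren (1968) shows that $k\ge m$ polynomials of degree at most $D'$ in $m$ variables have at most $(4eD'k/m)^m$ sign patterns without zeros. Clearing the denominator and writing $z=N^{1/m}$, we obtain

$$z\le CD^2(R/\varepsilon)\log z\le CD^2(R/\varepsilon)\sqrt z.$$

Thus $z\le(2R/\varepsilon)^C$. ∎

**Lemma 3.** *Fix $W$, and let $s\ge3\sigma$ and $u>0$. With probability at least $1-e^{-u}$,*
$$Z\ge H/3-6su/\log s.$$

*Proof.* Put $\eta=(\log s)/(6s)$. Since $a+a^2\ge-1/4$,

$$\mathbb Ee^{-\eta x^\top(A+A^2)x}=\prod_i\big(1+2\eta(a_i+a_i^2)\big)^{-1/2}.$$

By Markov's inequality, with probability at least $1-e^{-u}$,

$$Z\ge\sum_i\varphi(a_i)-\frac u\eta,\qquad\varphi(a)=\frac{\log(1+2\eta(a+a^2))}{2\eta}-a.$$

Note that $h(a)\le\min(a^2,|a|)$. For $-1<a\le s$, put $y=2\eta a+\eta h(a)$. Then $|y|\le3\eta|a|$ and $y\le\frac12\log s$. Since $\frac92\eta\sqrt s\le1$,

$$e^y\le1+y+\tfrac92\eta^2a^2\sqrt s\le1+y+\eta a^2\le1+2\eta(a+a^2).$$

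So $\varphi(a)\ge h(a)/2$ in this range.

For $a>s$ we use $\varphi(a)\ge-a\ge h(a)/2-3a/2$. By (10),

$$\sum_{a_i>s}a_i\le\frac{\sigma\|A\|_F^2}{s^2}\le\frac H9.$$

Therefore $\sum_i\varphi(a_i)\ge H/2-H/6=H/3$. ∎

**Lemma 4.** *With probability at least $1-e^{-\mu}$, all $W\in\mathcal L_+$ satisfy*
$$Z\ge H/12-C\mu\sigma-C\mu^{3/2}.$$

*Proof.* For integers $i,j\ge1$, consider the class of matrices $A$ with $2^{i-1}\le\sigma<2^i$ and $2^{j-1}\le1+H<2^j$. By (10), $\|A\|_F\le R:=2^{i+j}$ on this class.

For $l\ge0$, let $\mathcal N_l$ be a maximal $\varepsilon_l$-separated subset of the class, where $\varepsilon_l=2^{-l}(R\mu)^{-2}$. By Lemma 2, $\log|\mathcal N_l|\le C\mu(\log(R\mu)+l)$. Put $u_l=C_2\mu(\log(R\mu)+l)$, with $C_2$ large.

For symmetric $Y$ and $u\ge1$, the standard tail bound for Gaussian quadratic forms gives

$$\mathbb P\big(|x^\top Yx-\operatorname{tr}Y|>4u\|Y\|_F\big)\le2e^{-u}.$$

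Now $Z(A)$ is $\|A\|_F^2$ plus the centered quadratic form of $A+A^2$. Both $\|A\|_F^2$ and $A+A^2$ are $3R$-Lipschitz on the class. By a union bound, the following hold except with probability $e^{-\mu}/R$:

- The conclusion of Lemma 3 holds on all of $\mathcal N_0$, with $s=3\cdot2^i$ and $u=u_0$.
- $|Z(A)-Z(A')|\le CRu_l\|A-A'\|_F$ for all $l$, $A\in\mathcal N_l$ and $A'\in\mathcal N_{l+1}$.

These failure probabilities sum to $e^{-\mu}$ over all $i,j$.

Given $A$ in the class, choose $A_l\in\mathcal N_l$ within $\varepsilon_l$ of it. By continuity,

$$|Z(A)-Z(A_0)|\le\sum_lCRu_l\varepsilon_l\le C.$$

Also, the value of $1+H$ at $A_0$ is at least half its value at $A$. With $U=(1+H)\mu$, we conclude that

$$Z(A)\ge\frac H6-C\mu\sigma-C\mu\sigma\frac{\log U}{\log(3\sigma)}.$$

If $3\sigma\ge U^{1/10}$, the last term is at most $C\mu\sigma$ in absolute value. Otherwise it is at most $C\mu U^{1/5}$, which is at most $(1+H)/12+C\mu^{3/2}$ by Young's inequality. ∎

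**The penalty.** We claim that

$$-\mathcal R'(W)[I-W]\ge\sigma-2m. \tag{11}$$

This is trivial if $A=0$. Otherwise, choose a Frobenius-orthonormal basis $B_1,\dots,B_m$ of $W^{-1/2}\mathcal LW^{-1/2}$ with $B_1=A/\|A\|_F$. A change of basis alters $\mathcal R$ only by a constant, so differentiation gives

$$-\mathcal R'(W)[I-W]=\sum_a\operatorname{tr}(AB_a^2)=\sum_a\operatorname{tr}\big((A+2I)B_a^2\big)-2m.$$

Every term of the last sum is nonnegative, and the first equals $\sigma$. This proves (11).

For the penalty $-\sum_j\log\theta_j$, the left side of (11) is $\sum_j\theta_j^*/\theta_j-m$. Since $\Sigma^*\preceq(\max_j\theta_j^*/\theta_j)W$, it is at least $1+\max_ia_i-m\ge\sigma-2m$.

**Conclusion.** Take $C_1$ large enough that $\gamma\ge C\mu+6$, with $C$ from Lemma 4. Then Lemma 4 and (11) give

$$-f'(W)[I-W]\ge H/12+6\sigma-2\gamma m-C\mu^{3/2}.$$

By (2) and (10), the left side is at most $1+\sqrt{\sigma H}\le1+H/24+6\sigma$. Hence $H\le C(\gamma m+\mu^{3/2})$. ∎

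## C Proof of Corollary 1

On $\mathcal C$ we have $\mathcal R(W)\ge\mathcal R(\Sigma_0)$ and $\log\det W\ge\log\det\Sigma_0-p\log\kappa$. Thus

$$f(W)\ge f(\Sigma_0)-\Delta+x^\top W^{-1}x.$$

Along any descent sequence from $\Sigma_0$, both $x^\top W^{-1}x$ and the total decrease of $f$ are therefore at most $\Delta$.

Let $D\in\mathcal L$ with $\|D\|_W\le1/2$, and put $E=W^{-1/2}DW^{-1/2}$. Then $\|(I+E)^{-1}-I+E\|\le2\|E\|^2$. For an orthonormal basis $(B_a)$ of $W^{-1/2}\mathcal LW^{-1/2}$, concavity of $\log\det$ gives

$$\mathcal R(W+D)-\mathcal R(W)\le\frac12\sum_a\Big(\operatorname{tr}\big[((I+E)^{-1}B_a)^2\big]-1\Big)\le\mathcal R'(W)[D]+Cm\|D\|_W^2.$$

The same expansion bounds $x^\top(W+D)^{-1}x$, and $\log\det W$ is concave. With $\Lambda=C(\Delta+\gamma m)\ge1$, we obtain

$$f(W+D)-f(W)\le f'(W)[D]+\Lambda\|D\|_W^2. \tag{12}$$

A step of the method minimizes the right side of (12) subject to $W+D\in\mathcal C$ and $\|D\|_W\le1/2$. The method stops when this minimum is at least $-1/(4\Lambda)$. Every earlier step lowers $f$ by more than $1/(4\Lambda)$, so there are at most $4\Lambda\Delta$ of them.

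Suppose (2) fails for some $V$. Then

$$D=\frac{V-W}{2\Lambda(1+\|V-W\|_W)}$$

is feasible and makes the right side of (12) less than $-1/(4\Lambda)$. So the point at which the method stops satisfies (2). ∎
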